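# Computing Parity with Sigmoidal Networks of Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Siu, Roychowdhury and Kailath showed that a depth-$(d+1)$ sigmoidal network needs almost $n^{1/d}$ elements to compute the parity of $n$ variables, provided that its weights are polynomially bounded and its output has inverse polynomial separation. For threshold circuits, a polynomial lower bound is known at every constant depth, however large the weights are. We ask whether this is also true of sigmoidal networks, and show that it is not. Parity has depth-3 sigmoidal networks with integer weights, constant separation and size $n^{o(1)}$. The same size can be reached with polynomially bounded weights if the separation is given up instead. We then prove that depth three is necessary. A depth-2 sigmoidal network for parity with integer input weights of any magnitude has size $\Omega(n^{1/6}/\sqrt{\log n})$, even without separation and with arbitrary real thresholds and output weights. The lower bound stays polynomial for real input weights whose nonzero magnitudes are at least $n^{-1+\epsilon}$. The upper bound rests on a recent identity of Frijio. The lower bound uses a weighted norm, built from the network, in which exponentially small terms cannot cancel.

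# 1 Introduction

A sigmoidal element whose net input is large behaves almost like a threshold element, since its output is exponentially close to $1$ or $-1$. If the weights are moderate, the later layers cannot detect the difference. If the weights are large, they can amplify it, and the element then supplies an exponential function of its inputs.

We study whether these exponential tails help in computing highly oscillating Boolean functions such as parity. The answer depends on the depth. With two hidden layers, they reduce the size below every fixed power of $n$. With one hidden layer, polynomially many elements are still needed.

## 1.1 Background, Related Work and Definitions

Siu, Roychowdhury and Kailath [11], extending the rational approximation method of Paturi and Saks [10], proved that for fixed $d$ and $\epsilon>0$ a depth-$(d+1)$ sigmoidal network for parity has size $\Omega(n^{1/d-\epsilon})$. They also showed that $O(n^{1/d})$ threshold elements suffice. They took this as evidence that continuous elements save little on highly oscillating symmetric functions. Their lower bound [11, Theorem 4] assumes polynomially bounded weights and inverse polynomial separation.

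For threshold circuits, a polynomial lower bound needs no such assumption. Impagliazzo, Paturi and Saks [4] proved the bound $\Omega(n^{1/(2d)})$ for depth $d+1$ and arbitrary weights, and for depth two the bound is now $n^{1-o(1)}$ [13]. This suggests our question: *at which constant depths does parity still require $n^{\Omega(1)}$ sigmoidal elements when the weights may be large?*

Sigmoidal elements are known to save gates on certain other functions [8, 2, 5, 6]. For parity, Li, Reichman, Williams and Wu [6] showed that they save wires, and proved further lower bounds under the assumptions of [11]. For unrestricted weights, the known polynomial lower bounds concern the selection function. They are $\Omega(n^{1/4})$ at any depth [5] and $\Omega(n/\log n)$ at depth two [6]. These proofs count subfunctions, so they say nothing about parity, which has only two subfunctions on any set of variables. For parity at depth two, clearing denominators and using the Descartes-type bound of [1] gives only $\Omega(\log n)$. We know of no better earlier bound, even for integer weights.

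The paper has two parts. Section 2 constructs the depth-3 networks, and Section 3 proves the lower bound for depth two. Throughout, a Boolean function is a map $f:\{1,-1\}^n\to\{1,-1\}$, and
$$\sigma(y)=\frac{1-e^{-y}}{1+e^{-y}}=-1+\frac{2e^y}{1+e^y}.$$

**Definition 1** A *sigmoidal element* with real weights $w_i$ and threshold $-b$ computes $\sigma(\sum_i w_iy_i+b)$ from its inputs $y_i$. A *sigmoidal network* is a feedforward network of such elements, in which wires may skip layers. Its *size* is the number of elements. Its *depth* is the number of layers, counting the output element. The weights of the first layer are the *input weights*. □

**Definition 2** A network $\mathcal N$ computes $f$ with *separation* $\rho\ge0$ if, for some real $t$, we have $f(X)(\mathcal N(X)-t)>\rho$ for every input $X$. If no separation is mentioned, then $\rho=0$. □

**Definition 3** Let $h(X)$ be the number of variables equal to $-1$, and put $P_q(X)=(-1)^{\lfloor h(X)/q\rfloor}$. Then $P_1$ is the PARITY function and $P_2$ is the Complete Quadratic (CQ) function studied in [11]. We always take $q\in\{1,2\}$. □

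**Definition 4** Let $0<\eta\le1$ and $1\le m\le n$. A network is *$(\eta,m)$-coarse* if each first-layer element either has no nonzero weight of magnitude below $\eta$, or has at least $m$ weights of magnitude at least $\eta$. □

**Remark 1** Definition 4 puts no upper bound on any weight. It puts no condition on the thresholds or on the later layers. Every network is $(\eta,n)$-coarse if $\eta$ is at most its smallest nonzero input weight in magnitude. In particular, every network with integer input weights is $(1,n)$-coarse. □

# 2 Results for Depth-3 Networks

Our construction uses the following identity of Frijio [3, Theorem 1.1]. *For every sufficiently large $\ell$ there are an integer $H\ge0$ and polynomials $Q_{ij}\in\mathbf Q[U,V]$, with at most $t$ monomials each, such that*
$$V^H\sum_{a=0}^{2^\ell-1}(-1)^aU^aV^{a^2}=\sum_{i=1}^k\prod_{j=1}^rQ_{ij}(U,V),\qquad \log(krt)=O\!\left(\frac{\ell}{(\log\ell)^{1/4}}\right). \tag{1}$$

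We take two further properties from its proof. First, $r\le\log\ell$, by the stopping rule in [3, Section 5].

Second, $H$ and the degrees of the $Q_{ij}$ are $2^{O(\ell)}$, and the coefficients have magnitude at most $\exp(\ell^{O(1)})$. Indeed, before negative powers of $V$ are cleared, each $Q_{ij}$ is a sum of $2^{O(\ell)}$ terms. Each term is a product of at most $\ell$ monomials [3, (2.4)], with exponents of magnitude $2^{O(\ell)}$, and of $O(\ell)$ rational factors from [3, Lemma 3.1]. These factors are explicit sums over matchings of the parts of partitions of weight $O(\ell^2)$, and have magnitude at most $\exp(\ell^{O(1)})$. This second property affects only our estimates of the weights and the separation.

The first layer of our network produces the monomials in (1) from the tails of sigmoids. The second layer multiplies by taking finite differences, a standard device (see [7]).

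**Theorem 1** The PARITY and CQ functions are computed by depth-3 sigmoidal networks with integer input weights and size
$$n^{O((\log\log n)^{-1/4})}=n^{o(1)}.$$
The networks can be chosen to satisfy either one of the following conditions.

(a) All weights and thresholds are integers of $n^{O(1)}$ bits, and the separation is $3/4$.

(b) All weights and thresholds have magnitude $n^{O(1)}$, and the separation is $\exp(-n^{O(1)})$.

**Proof** Apply (1) with $\ell=\lceil\log_2(n+1)\rceil$. By adding a factor $1$ we may assume that $r$ is odd. Since $\sigma(y)=\tanh(y/2)$ and the odd derivatives of $\tanh$ at $0$ are nonzero integers, $|\sigma^{(r)}(0)|\ge2^{-r}$.

Put $u=2q(2h-q+1)$, where $h=h(X)$. As $2h=n-\sum_ix_i$, this is an affine function of $X$ with integer coefficients. Substitute $U=e^u$ and $V=e^{-2q^2}$ in (1), and write
$$v_{ij}=Q_{ij}(U,V)=\sum_\alpha c_{ij\alpha}e^{\alpha u},\qquad \Theta=\sum_i\prod_jv_{ij}.$$
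With $h'=h-(q-1)/2$, completing the square gives
$$\Theta=V^He^{2h'^2}\sum_{a<2^\ell}(-1)^ae^{-2(qa-h')^2}.$$
As in [3, Corollary 5.2], one term dominates. Let $a^*=\lfloor h/q\rfloor$. Then $|qa^*-h'|\le(q-1)/2$, and so
$$(qa-h')^2-(qa^*-h')^2\ge|a-a^*|.$$
Since $2\sum_{d\ge1}e^{-2d}<1/2$, it follows that $P_q(X)\,\Theta\ge V^H/2$.

We can choose $M=\exp(n^{O(1)})$ to be an upper bound for $2V^{-H}$ and for all $|c_{ij\alpha}|$, $e^{\alpha u}$ and $|v_{ij}|$, over all inputs. Let $\beta$ be a positive integer and let $0<\xi<1$; both will be chosen below.

The first layer contains the element $\sigma(\alpha u-\beta)$ for each exponent $\alpha$ that occurs. Put
$$W_{ij\alpha}=\tfrac12\xi e^\beta c_{ij\alpha},\qquad \tilde v_{ij}=\xi^{-1}\sum_\alpha W_{ij\alpha}\bigl(1+\sigma(\alpha u-\beta)\bigr).$$
From $|1+\sigma(y)-2e^y|\le2e^{2y}$ we get $|\tilde v_{ij}-v_{ij}|\le tM^3e^{-\beta}$. If the $W_{ij\alpha}$ are rounded to the nearest integers, $\tilde v_{ij}$ changes by at most a further $tM\xi^{-1}e^{-\beta}$.

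The second layer contains the element $\sigma(\xi\sum_{j\in S}\tilde v_{ij})$ for each $i\le k$ and each $S\subseteq\{1,\dots,r\}$. The output element receives a multiple of
$$\Phi=\sum_i\sum_S(-1)^{r-|S|}\sigma\Bigl(\xi\sum_{j\in S}\tilde v_{ij}\Bigr)
=\xi^r\sum_i\Bigl(\prod_j\tilde v_{ij}\Bigr)\int_{[0,1]^r}\sigma^{(r)}\Bigl(\xi\sum_jy_j\tilde v_{ij}\Bigr)dy.$$
Cauchy's estimate gives $|\sigma^{(p)}|=O(p!)$ on the real line. Hence, if all $|\tilde v_{ij}-v_{ij}|\le\Delta\le1$, then
$$|\xi^{-r}\Phi-\sigma^{(r)}(0)\Theta|\le(\xi+\Delta)\exp(n^{O(1)}),$$
where the last factor does not depend on $\xi$ or $\beta$. So there is a constant $c$ with the following property. Whenever $\xi,\Delta\le\exp(-n^c)$, one fixed choice of sign gives $\pm P_q(X)\Phi\ge(\xi/2)^r/(2M)$ for all $X$.

For (a), take $\xi=\exp(-n^c)$, take $\beta$ to be a sufficiently large power of $n$, and round the $W_{ij\alpha}$. Multiply $\Phi$ by an integer of $n^{O(1)}$ bits so that the net input of the output element has sign $P_q(X)$ and magnitude at least $2$. Note that $\sigma(2)>3/4$.

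For (b), do not round. Take $\beta$ to be a sufficiently large power of $n$. Then take $\xi=\exp(-n^{O(1)})$ so small that, in addition, $\sum|W_{ij\alpha}|\le1$. Use output weights $\pm1$.

In both cases the size is at most $krt+k2^r+1$. Since $2^r=O(\ell)$, the claimed bound follows. □

Neither assumption of [11, Theorem 4] can therefore be dropped, for any fixed $d\ge2$. By [4], these depth-3 networks are also superpolynomially smaller than threshold circuits for PARITY of any constant depth and any weights. Much smaller weights already suffice to break the exponent $1/d$.

**Corollary 1** For every $0<\epsilon\le1$ there are $d$ and $\epsilon'>0$ such that PARITY is computed, with separation $1/2$, by depth-$(d+1)$ sigmoidal networks of size $O(n^{1/d-\epsilon'})$ whose weights are integers of $O(n^\epsilon)$ bits.

**Proof** Let $n_0$ be an even integer of order $n^\gamma$. Choose $0<\gamma<1$ so small that the network of Theorem 1(a) for $n_0$ variables has weights of $O(n^{\epsilon/2})$ bits. That network reads its input only through $2h$.

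Let $B=\lceil((n+1)/n_0)^{1/(d-2)}\rceil$. By long division, $d-2$ layers of at most $B$ threshold elements each find the base-$B$ digits of $\lfloor h/n_0\rfloor$, most significant first. Twice each remainder is an affine function of the inputs and the earlier elements, with polynomially bounded integer coefficients. All net inputs can be taken to be odd integers. Feed the final remainder $h\bmod n_0$, which has the same parity as $h$, to the network for $n_0$ variables.

Now replace each $\mathrm{sgn}(y)$ by $\sigma(ny)$. This changes each of these outputs by $O(e^{-n/2})$, and the last three layers amplify the change by at most $\exp(O(n^{\epsilon/2}))$. The size is $O(n^{(1-\gamma)/(d-2)})$, and this exponent is less than $1/d$ once $d>2/\gamma$. □

# 3 Results for Depth-2 Networks

A depth-2 network with $s$ hidden elements computes $f$ exactly when $f(X)F(X)>0$ for all $X$, for a function of the form
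$$F(X)=L_0(X)+\sum_{j=1}^s a_j\frac{z_j}{1+z_j},\qquad z_j=e^{L_j(X)},\quad L_j(X)=w_j\cdot X+b_j. \tag{2}$$
Here $L_0$ is affine and accounts for the wires that skip the hidden layer.

The method of [10, 11] approximates each element to within an error smaller than the separation. Without separation, $F$ may be arbitrarily small compared with its terms, so no error fixed in advance is small enough. We need an approximation whose error is small *relative to $F$ itself*.

We first fix most of the variables, in the spirit of the restriction arguments of [4, 6], so that the elements are saturated. We then expand them in powers of the $z_j$, as is done in proofs of linear independence such as [12]. Lemma 2 bounds the high powers by certain partial sums of the low powers. Lemma 4, the key step, constructs a weighted norm in which each of these partial sums is bounded by the sum of all the low powers. Under the same weighting, that sum is uncorrelated with $P_q$.

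We begin with an estimate for power sums. It follows from standard properties of Schur polynomials [9, Chapter I].

**Lemma 1** Let $0<z_1,\dots,z_r\le\zeta\le1$ and $S_k=\sum_ja_jz_j^k$. For integers $1\le k_1<\dots<k_r<k$,
$$|S_k|\le r\,k^{r^2}\zeta^{k-k_r}\max_i|S_{k_i}|.$$

**Proof** By continuity we may assume $z_1>\dots>z_r$. Solve the system $z_j^k=\sum_ic_iz_j^{k_i}$, $1\le j\le r$, by Cramer's rule. After both determinants are divided by the Vandermonde determinant, $|c_i|$ is a quotient $s_\beta(z)/s_\alpha(z)$ of Schur polynomials. Here the partition $\beta$ contains $\alpha$, and $|\beta|-|\alpha|=k-k_i$.

Schur polynomials have nonnegative integer coefficients, and $z^\beta$ is the largest monomial of $s_\beta$. Therefore $s_\alpha(z)\ge z^\alpha$ and $s_\beta(z)\le z^\beta s_\beta(1,\dots,1)\le k^{r^2}z^\beta$. Thus $|c_i|\le k^{r^2}\zeta^{k-k_i}$. The claim follows from $S_k=\sum_ic_iS_{k_i}$. □

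From now on, $K$ is twice the $(2s)$-th prime. Thus $6\le K=O(s\log 2s)$.

**Lemma 2** Let $w_j$ be at most $s$ vectors, each of norm at least $\eta$, and let $0<\delta<\eta/(sK^s)$. Suppose the pairs $(j,k)$ with $1\le k\le K$ are partitioned into *clusters*, so that $\|kw_j-k'w_{j'}\|$ is at most $\delta$ for pairs in the same cluster and exceeds $K\delta$ otherwise. Let $0<z_j\le\zeta$, and assume that $\theta=sK^{s^2}\zeta\le1/(2s)$. For real $a_j$, put
$$E_C=\sum_{(j,k)\in C}(-1)^{k-1}a_jz_j^k,\qquad Z=\sum_j\sum_{k>K}(-1)^{k-1}a_jz_j^k.$$
Then $|Z|\le2\theta^{K/2}\max_C|E_C|$.

**Proof** Write $\sim$ for lying in the same cluster. We use two observations.

(i) By the gap between $\delta$ and $K\delta$, we have $(j,k)\sim(j',k)$ if and only if $(j,1)\sim(j',1)$. In that case we say that $j$ and $j'$ belong to the same *group*.

(ii) Suppose $(j_i,k_i)\sim(j_{i+1},k_i')$ for $i=1,\dots,r$, where $r\le s$ and $j_{r+1}=j_1$. Then $\prod k_i=\prod k_i'$. To see this, note that
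$$\Bigl(\prod_ik_i-\prod_ik_i'\Bigr)w_{j_1}=\sum_ik_1'\cdots k_{i-1}'\,k_{i+1}\cdots k_r\,\bigl(k_iw_{j_i}-k_i'w_{j_{i+1}}\bigr),$$
and that the right side has norm at most $sK^s\delta<\eta$. In particular, a cluster contains at most one pair for each $j$.

Call a prime $p\le K$ *bad* if $(j,p)\sim(j',k')$ for some $j,j'$ and some $k'<p$, and *good* otherwise. For each bad prime, choose one such relation and draw an edge between $j$ and $j'$. The resulting multigraph has no cycle or loop. Otherwise the largest bad prime on the cycle would divide exactly one of the two products in (ii). So there are fewer than $s$ bad primes, and at least $s$ good primes are at most $K/2$.

Choose a representative $j$ in each group, and order the groups by increasing $\|w_j\|$. If $(j,p)\sim(j',k')$ for representatives $j,j'$ and $k'>p$, then
$$k'\|w_{j'}\|\le p\|w_j\|+\delta<k'\|w_j\|,$$
so the group of $j'$ precedes the group of $j$. Going through the groups in order, assign to each group $J$ the smallest $|J|$ good primes not yet used.

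Let $S_{J,k}=\sum_{j\in J}a_jz_j^k$ and $M=\max_C|E_C|$. We claim that $|S_{J,p}|\le2M$ for every prime $p$ assigned to $J$. Suppose the claim holds for a group $J$, and let $p_J$ be its largest assigned prime. Since $p_J+d\le K^d$, Lemma 1 gives
$$|S_{J,\,p_J+d}|\le2M\theta^d\qquad(d\ge1). \tag{3}$$

We now prove the claim by induction along the order. Let $p$ be assigned to $J$, and let $C$ be the cluster containing the pairs $(j,p)$ with $j\in J$. As $p$ is good, $E_C$ is the sum of $\pm S_{J,p}$ and at most $s$ terms $\pm S_{J',k'}$. In each of these terms $J'$ is an earlier group and $k'>p>p_{J'}$. Applying (3) to the earlier groups gives $|S_{J,p}|\le M+2s\theta M\le2M$, as claimed.

Finally, all $p_J\le K/2$, so (3) yields $|Z|\le2sM\theta^{K/2+1}/(1-\theta)\le2\theta^{K/2}M$. □

For a set $T$ of variables, let $\|\lambda\|_T=\max_{i\in T}|\lambda_i|$. Clusters with the required gap can always be obtained by discarding some variables.

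**Lemma 3** Let $\lambda_\nu\in\mathbf R^n$ be $N$ vectors, let $T_0$ be a set of variables, and let $\delta_0>0$. There are a set $T\subseteq T_0$ with $|T_0\setminus T|\le N^3$, a number $\delta\in[\delta_0,(K+2)^N\delta_0]$, and a partition of the indices into clusters, such that:

(a) if $\mu$ and $\nu$ are in the same cluster, then $\|\lambda_\mu-\lambda_\nu\|_T\le\delta$;

(b) otherwise $|\lambda_{\mu,i}-\lambda_{\nu,i}|>K\delta$ for at least $N^2$ variables $i\in T$.

**Proof** Start with $T=T_0$, $\delta=\delta_0$ and singleton clusters. If (b) fails for some $\mu,\nu$, delete from $T$ the fewer than $N^2$ variables on which their difference exceeds $K\delta$. Merge their clusters and replace $\delta$ by $(K+2)\delta$. This preserves (a), and it can happen at most $N-1$ times. □

Part (a) of the next lemma is a form of the Descartes-type argument of [1], in which each variable removes one exponential term. The new point is part (b): a single choice of weighting also controls all the clusters at once, however large the vectors $\lambda_\nu$ are.

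**Lemma 4** In the situation of Lemma 3, suppose that $\delta\le1/2$, that $|T|\ge2N^2$, and that two of the indices, $0$ and $0'$, have $\lambda_0=\lambda_{0'}=0$. Then there are a set $T'\subseteq T$ of at most $2N^2$ variables, a nonempty set $D$ of assignments to $T'$, and a positive function $\omega$ on $D$ with the following property.

Fix the variables outside $T'$ in any way, and put $\|G\|_\omega=\sum_{X\in D}\omega(X)|G(X)|$. Let
$$E(X)=L(X)+\sum_\nu c_\nu e^{\lambda_\nu\cdot X},\qquad E_C(X)=\sum_{\nu\in C}c_\nu e^{\lambda_\nu\cdot X},$$
where $L$ is affine and the $c_\nu$ are real. Then:

(a) $\sum_{X\in D}\omega(X)P_q(X)E(X)=0$;

(b) $\|E_C\|_\omega\le(4/\delta)^{|C|N}\|E\|_\omega$ for every cluster $C$ other than the one containing $0$ and $0'$.

**Proof** For each ordered pair $(\mu,\nu)$ of indices in different clusters, choose a variable $i(\mu,\nu)\in T$ on which $\lambda_\mu$ and $\lambda_\nu$ differ by more than $\delta$. By Lemma 3(b), these variables can be chosen distinct. From the rest of $T$, choose disjoint blocks $B_\nu$ of $q$ variables, one block for each index $\nu$. Let $T'$ be the set of all chosen variables. Then $|T'|\le N(N-1)+2N\le2N^2$.

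We say that $\nu$ *owns* the variables in $B_\nu$ and the variables $i(\mu,\nu)$, and we write $o(i)$ for the owner of $i$. Let $D$ consist of the assignments that are constant on each block, and define
$$\omega(X)=\exp\Bigl(-\sum_{i\in T'}\lambda_{o(i),i}\,x_i\Bigr),\qquad g_\nu(X)=\omega(X)e^{\lambda_\nu\cdot X}.$$
Then $g_\nu$ does not depend on any variable owned by $\nu$. Likewise, each of the functions $\omega$ and $\omega x_i$ is independent either of all variables owned by $0$ or of all variables owned by $0'$.

Negating a block maps $D$ to itself and changes $h$ by $\pm q$, so it negates $P_q$. Each of $g_\nu$, $\omega$ and $\omega x_i$ is unchanged by negating some block. This proves (a).

For (b), let $i=i(\mu,\nu)$, and let $X^i$ be $X$ with $x_i$ negated. Define an operator on functions on $D$ by
$$(A_{\mu\nu}G)(X)=\frac{G(X)-G(X^i)}{1-\exp\bigl(-2x_i(\lambda_{\mu,i}-\lambda_{\nu,i})\bigr)}.$$
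It annihilates every function that does not depend on $x_i$, so $A_{\mu\nu}g_\nu=0$. The function $g_\mu$ depends on $x_i$ only through the factor $\exp((\lambda_{\mu,i}-\lambda_{\nu,i})x_i)$, so $A_{\mu\nu}g_\mu=g_\mu$. The denominator has magnitude at least $1-e^{-2\delta}\ge\delta$. Hence $A_{\mu\nu}$ has norm at most $2/\delta$ on $\ell_1(D)$. These operators act on different variables, so they commute.

For $\mu\in C$, let $A_\mu=\prod_{\nu\notin C}A_{\mu\nu}$. This operator fixes $g_\mu$ and annihilates every $g_\nu$ with $\nu\notin C$. It also annihilates $\omega L$, because it contains the factors $A_{\mu0}$ and $A_{\mu0'}$. Therefore
$$\Pi=I-\prod_{\mu\in C}(I-A_\mu)$$
fixes $g_\mu$ for every $\mu\in C$, and annihilates $\omega L$ and all the other $g_\nu$. That is, $\Pi(\omega E)=\omega E_C$. The norm of $\Pi$ on $\ell_1(D)$ is at most $1+(1+(2/\delta)^N)^{|C|}\le(4/\delta)^{|C|N}$. □

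**Theorem 2** Any $(\eta,m)$-coarse depth-2 sigmoidal network that computes the PARITY or CQ function of $n$ variables has size
$$\Omega\bigl((\eta m)^{1/6}/\sqrt{\log n}\bigr).$$
In particular, the size is $\Omega(n^{1/6}/\sqrt{\log n})$ if the input weights are integers. It is $\Omega(n^{\epsilon/6}/\sqrt{\log n})$ if they are real numbers whose nonzero magnitudes are at least $n^{-1+\epsilon}$, where $0<\epsilon\le1$.

**Proof** Let $F$ be as in (2), with $P_qF>0$ everywhere. We may assume $1\le s\le n$ and $\eta\ge1/n$. Set
$$N=2sK+2,\qquad \delta_0=\eta(K+2)^{-2N},\qquad R=6s^2\ln(8/\delta_0),\qquad g=s\lceil R/\eta+2N^2+1\rceil.$$
We shall show that
$$m\le sg+N^3+2N^2. \tag{4}$$
Since $N=O(s^2\log n)$ and $R=O(s^4\log^2n)$, this gives $\eta m=O(s^6\log^3n)$, which is the theorem. Suppose that (4) fails.

*Step 1: choosing the variables.* For $j=1,\dots,s$ in turn, reserve for element $j$ the $g$ variables, among those not yet reserved, with the largest $|w_{j,i}|$. Let $T_0$ be the set of unreserved variables, and let $\tau_j=\|w_j\|_{T_0}$. Every variable $i$ reserved for $j$ has $|w_{j,i}|\ge\tau_j$.

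Apply Lemma 3 to the $N$ vectors
$$\lambda_0=\lambda_{0'}=0,\qquad \lambda_{(j,k)}=kw_j\quad(1\le j\le s,\ 1\le|k|\le K).$$
We obtain $T$, a partition into clusters, and $\delta\le\eta(K+2)^{-N}<\eta/(sK^s)$. Since (4) fails and $m\le n$, the set $T$ omits fewer than $m$ variables and contains at least $2N^2$. Let $T'$, $D$ and $\omega$ be given by Lemma 4.

By coarseness, each $\|w_j\|_T$ is either $0$ or at least $\eta$. In the second case we call $j$ *active*. If a cluster contains a pair with an active $j$, then it contains no index whose vector vanishes on $T$, and it contains at most one pair for each active element. So it has at most $s$ members, and Lemma 4(b) applies to it.

*Step 2: saturating the active elements.* Set the variables of $T_0\setminus T'$, and those reserved for inactive elements, to $1$. For each active $j$, form a chain of $g+1$ assignments to its reserved variables. The chain starts from $x_i=-\mathrm{sgn}(w_{j,i})$ and negates one variable at a time, so each step increases $L_j$ by at least $2\tau_j$. Choose one assignment from each chain, uniformly and independently.

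Let $L_j^0$ be the resulting value of $L_j$ when the variables in $T'$ are replaced by $0$. Fix an active $j$ and condition on the choices in the other chains. Since $\tau_j\ge\eta$,
$$\Pr\bigl[\,|L_j^0|<R+2N^2\tau_j\,\bigr]\le\frac{R/\eta+2N^2+1}{g+1}<\frac1s.$$
So some choice avoids all these events, and we fix such a choice. As $|L_j-L_j^0|\le2N^2\tau_j$ on $D$, each active $L_j$ has constant sign and magnitude at least $R$ on $D$.

The function $\sigma$ is odd, so we may replace $(a_j,L_j)$ by $(-a_j,-L_j)$ and adjust $L_0$ by a constant. This only exchanges the names of the indices $(j,k)$ and $(j,-k)$. We may therefore assume that $z_j\le e^{-R}$ on $D$ for every active $j$.

*Step 3: approximating with small relative error.* The inactive elements are constant on $D$. Expanding the active ones gives $F=E+Z$ on $D$, where
$$E=L+\sum_{j\text{ active}}\ \sum_{k=1}^{K}(-1)^{k-1}a_jz_j^k,\qquad Z=\sum_{j\text{ active}}\ \sum_{k>K}(-1)^{k-1}a_jz_j^k,$$
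and $L$ is affine. The function $E$ has the form required in Lemma 4, with coefficient $0$ on the unused indices.

Apply Lemma 2 at each point of $D$ to the active elements, with the norm $\|\cdot\|_T$ and $\zeta=e^{-R}$. Since $sK^{s^2}\le(8/\delta_0)^{s^2}$, we have $\theta\le(\delta/8)^{5s^2}\le1/(2s)$. Since $5s^2K/2\ge sN$, we have $\theta^{K/2}\le(\delta/8)^{sN}$. Lemma 2 and Lemma 4(b) now give
$$\|Z\|_\omega\le2(\delta/8)^{sN}\sum_C\|E_C\|_\omega\le2N2^{-sN}\|E\|_\omega\le\tfrac14\|E\|_\omega.$$
Together with $\|E\|_\omega\le\|F\|_\omega+\|Z\|_\omega$, this yields $\|Z\|_\omega\le\frac13\|F\|_\omega$.

On the other hand, $P_qF=|F|>0$ everywhere. By Lemma 4(a),
$$0<\|F\|_\omega=\sum_{X\in D}\omega P_qF=\sum_{X\in D}\omega P_qZ\le\|Z\|_\omega\le\tfrac13\|F\|_\omega.$$
This contradiction proves (4). □

**Corollary 2** Among sigmoidal networks with integer input weights, the least size needed for the PARITY (CQ) function is $n^{\Theta(1)}$ at depth two and $n^{o(1)}$ at every greater depth. The same holds for real input weights whose nonzero magnitudes are at least $n^{-1+\epsilon}$, for any fixed $0<\epsilon\le1$.

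**Proof** Combine Theorems 1 and 2 with the depth-2 construction of size $O(n)$ in [11]. □

**Remark 2** Two matters remain open. We have not determined the exponent at depth two, which for integer input weights lies between $1/6$ and $1$. Also, Theorem 2 gives no polynomial bound if some element has nonzero weights that are all of magnitude at most $n^{-1+o(1)}$. Such an element need not be saturated by any restriction, and its expansion in powers of $z_j$ is then of no use. □
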